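# Partially Shared Multi-task Non-smooth Optimization: The Minimax Cost of Many Private Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $m$ stochastic convex programs with non-smooth losses and $n$ observations each. Their minimizers agree in $d$ shared coordinates and are unrelated in $k$ private ones. When the population Hessians are $s$-Hölder, the minimax mean squared error for the shared coordinates is
$$\frac{d}{mn}+\left(\frac{k^2}{n(k+\log m)}\right)^{s+1}$$
up to constants. This holds for all $m\le e^n$ and $k+d\le n^{1-a}$, where $a>0$ is fixed. Data fusion therefore stalls at an error floor and resumes only when the number of tasks is exponential in $k$. The estimator also adapts to approximate sharing. For $s>1/2$, the floor occurs in median regression with Gaussian private covariates, up to logarithmic factors.

## 1 INTRODUCTION

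Related decision problems rarely agree in every respect. The stores of a retail chain may respond alike to a promotion while each has its own baseline demand, weekly pattern and sensitivity to weather. The retailer would like to learn the common effects from all stores and leave the other coefficients free.

Lam, Wang, Wu and Zhang (2022) showed that adaptive data fusion works for non-smooth convex losses such as the newsvendor cost. They measure relatedness by the distance between entire minimizers. Once the tasks are well spread out in even one coordinate, their bound reverts to the single-task rate. This leaves open how much can be gained from the coordinates that are common.

The obstacle is that each task must estimate its private coordinates from its own $n$ observations. The resulting errors bias the shared estimate, and averaging over tasks does not remove bias. This is the incidental parameter problem of Neyman and Scott (1948). Here there is no likelihood, the loss need not be differentiable, and each task may have nearly as many private coordinates as observations.

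The main result determines the minimax rate. With
$$h_m=\frac{k}{\sqrt{n(k+\log m)}},\qquad \mathfrak r_m^2=\frac{d}{mn}+h_m^{2s+2},\tag{1}$$
the minimax mean squared error is of order
$$\mathfrak r_m^2+\min\{\delta^2,\mathfrak r_1^2\},$$
where $\delta$ measures disagreement in the shared coordinates only. The upper and lower bounds differ by a constant factor.

Under the Lipschitz Hessian assumption of Lam et al., $s=1$. If $\delta=0$ and $k$ is large compared with $\log n$, the formula has three regimes.

| Number of tasks | Minimax mean squared error |
|---|---|
| $m\lesssim dn/k^2$ | $d/(mn)$, as if the private coordinates were known |
| $dn/k^2\lesssim m\le e^k$ | $(k/n)^2$, with no gain from further tasks |
| $e^k\le m\le e^n$ | $\big(k^2/(n\log m)\big)^2$ |

Both proofs rest on one mechanism: for removing bias, $m$ tasks enlarge each task's sample from $n$ to $n(1+k^{-1}\log m)$. The upper bound simulates the larger sample with signed weights, whose variance is absorbed by averaging over tasks. The lower bound places the private coordinates on two cosets of a dense lattice.

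### 1.1 Related Work

Duan and Wang (2023) introduced the adaptive and robust framework that Lam et al. (2022) extended to non-smooth losses. Tian, Li and Avella Medina (2026) obtained nearly optimal dependence on contaminated tasks under smoothness. These works measure heterogeneity on the whole parameter vector. Cai, Chakraborty and Kpotufe (2026) give sharp rates for a shared subspace in linear and generalized linear models.

In panel data, Galvao, Gu and Volgushev (2020) establish the pooled rate for quantile regression with one private intercept when $m(\log n)^2/n\to0$. Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) study and correct the leading bias. Higher-order corrections for likelihood models appear in Dhaene and Jochmans (2015) and Bonhomme, Jochmans and Weidner (2024). For a single dataset, rates of the form $\mathfrak r_1$ are known from smooth functional estimation (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). I know of no earlier published result that determines the joint dependence on $k$ and $m$.

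Several ingredients are borrowed. Logarithmic enlargement of the sample size is familiar in scalar problems (Lepski, Nemirovski and Spokoiny, 1999; Vinayak et al., 2019). The estimator uses orthogonal scores (Neyman, 1959), the higher-order jackknife (Schucany, Gray and Owen, 1971), band-limited deconvolution kernels (Stefanski and Carroll, 1990), the Poisson estimator of an exponential (see Beskos et al., 2006), and limited translation (Efron and Morris, 1972). The lower bound combines bump functions, as in Nemirovski (2000), with Gaussian smoothing of lattices (Micciancio and Regev, 2007).

### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm, or the operator norm of a linear or multilinear map. Write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$ and
$$\|X\|_{\psi_2}=\sup_{\|u\|=1}\sup_{q\ge1}q^{-1/2}\|\langle u,X\rangle\|_{L^q}.$$
Closed balls are $B(x,r)$, Euclidean projection is $\Pi$, and $[p]=\{1,\dots,p\}$. Positive constants $c,C$ may change between occurrences and depend only on the parameters $s,a,K$ of Section 4. A constant $C_q$ may also depend on $q$.

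## 2 PROBLEM FORMULATION

Write $\theta=(\alpha,\beta)\in\mathbb R^k\times\mathbb R^d$, with $k,d\ge1$ and $D=k+d$. Let $\ell(\theta,\xi)$ be convex in $\theta$, with a measurable subgradient $g=(g_\alpha,g_\beta)$. Task $j\in[m]$ has $n$ i.i.d. observations from $\mathcal P_j$, and the tasks are independent. Its population risk is
$$F_j(\theta)=\mathbb E_{\xi\sim\mathcal P_j}[\ell(\theta,\xi)-\ell(0,\xi)],$$
with minimizer $\theta_j^*=(\alpha_j^*,\beta_j^*)$. The goal is to estimate the $\beta_j^*$.

The estimator takes Newton steps in $\beta$, using nearly unbiased estimates of the gradient of $\min_\alpha F_j(\alpha,\beta)$. Set
$$p=\lceil s\rceil,\quad \bar s=\min\{s,1\},\quad \gamma=a\bar s/8,\quad T=\lceil (s+1)/\gamma\rceil,\quad r_n=n^{-a/8},\quad L=c_*\log m,$$
where $c_*$ is a small constant fixed in Lemma C.1. A *batch* consists of $\nu=\lfloor c_0n\rfloor$ previously unused observations of a task. The number of batches is bounded in terms of $p$ and $T$, which fixes $c_0$. If $n$ is below a large constant, the estimator returns $0$.

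**Step 1: pilots.** Task $j$ runs $\nu$ steps of projected stochastic subgradient descent on $B(0,1)$, with step size $(D\nu)^{-1/2}$. Let $\tilde\theta_j=(\tilde\alpha_j,\tilde\beta_j)$ be the average iterate. Let $\hat H_j$ be the average over a second batch of
$$M(\xi)=\text{the symmetric part of }\ \tau^{-1}\mathbb E_Z\big[g(\tilde\theta_j+\tau Z,\xi)Z^\top\big],$$
where $Z\sim N(0,I_D)$ and $\tau=n^{-a/4}/\sqrt D$. Replace $\hat H_j$ by $I$ if it has an eigenvalue outside $[1/(2K),2K]$. From its blocks, form
$$P_j=\hat H_{j,\alpha\alpha}^{-1},\qquad B_j=\hat H_{j,\beta\alpha}P_j,\qquad S_j=\hat H_{j,\beta\beta}-B_j\hat H_{j,\alpha\beta}.$$

Steps 2–4 are run within task $j$ for a given $\beta$.

**Step 2: queries.** A *plain query* at $x\in\mathbb R^k$ returns the batch mean $\bar X$ of $g_\alpha((x,\beta),\xi)$.

A *sharpened query* returns a reply $Y$ and a real weight $W$. Fix an even Schwartz probability density $\kappa$ on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$. One example is the normalized square of the Fourier transform of a smooth even bump on $[-1/2,1/2]$. Put
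$$\Omega=\sqrt{\nu L/k},\qquad \kappa_\Omega(y)=\prod_{r=1}^k\Omega\,\kappa(\Omega y_r).$$
Make a plain query, and draw $Y$ from the density
$$\pi_{\bar X}(y)=\prod_{r=1}^k\frac{\Omega}{\pi\,[1+\Omega^2(y_r-\bar X_r)^2]}.$$
Independently draw $N\sim\mathrm{Poisson}(\nu)$ and fresh copies $X_1,\dots,X_N$ of $g_\alpha((x,\beta),\xi)$. Set
$$\tilde\kappa=\prod_{i=1}^N\big(1-\nu^{-1}\langle X_i,\nabla\rangle\big)\kappa_\Omega,\qquad W=\frac{\tilde\kappa(Y)}{\pi_{\bar X}(Y)}.\tag{2}$$
To respect the sample budget, set $W=0$ if $N>2\nu$.

**Step 3: private coordinates.** For vectors $A_1,\dots,A_p$ and nonempty $I\subseteq[p]$, define
$$\bar A_I=\frac1{|I|}\sum_{i\in I}A_i,\qquad c_I=\frac{(-1)^{p-|I|}|I|^p}{p!},\qquad \mathcal J[\phi]=\sum_Ic_I\,\phi(\bar A_I).$$
The estimate of depth $0$ is $\tilde\alpha_j$. For depth $t+1$, generate $p$ estimates $A_1,\dots,A_p$ of depth $t$ with separate queries. Obtain a reply $Y_I$ at each $\bar A_I$, and return
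$$\bar A_{[p]}-P_j\sum_Ic_IY_I.\tag{3}$$

**Step 4: scores.** Let $\hat\phi(x)$ be the mean of $(g_\beta-B_jg_\alpha)((x,\beta),\xi)$ over one batch, the same for all $x$.

- If $L<k$, generate $A_1,\dots,A_p$ of depth $T$ with plain queries. Set $\hat G_j(\beta)=\mathcal J[\hat\phi]$.
- If $L\ge k$, generate them with sharpened queries, and let $\mathbf W$ be the product of all the weights. Also generate $A_0$ of depth $T$ with plain queries. Set
$$\hat G_j(\beta)=\hat\phi(A_0)+\mathbf W\big(\mathcal J[\hat\phi]-\hat\phi(A_0)\big).\tag{4}$$

**Step 5: fusion.** Starting from $\beta^0=\tilde\beta_1$, iterate
$$\beta^{t+1}=\Pi_{B(\tilde\beta_1,r_n)}\bigg(\beta^t-\Big(\sum_jS_j\Big)^{-1}\sum_j\hat G_j(\beta^t)\bigg),\tag{5}$$
with fresh batches in each round. Return $\hat\beta=\beta^T$.

## 3 EXAMPLES

### 3.1 Quantile Regression

Let $\xi=(z,y)$, and let $\ell$ be the check loss of $y-z^\top\theta$ at a fixed level. Suppose that $\|\theta^*\|\le1$, $\mathbb Ezz^\top\succeq cI$, $\|z\|_{\psi_2}\le C$, and the conditional quantile of $y$ is $z^\top\theta^*$. Suppose also that the conditional density $f(\cdot\mid z)$ of $y-z^\top\theta^*$ is uniformly bounded below near zero and has uniformly bounded $s$-Hölder norm. Then
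$$\nabla^2F(\theta)=\mathbb E\big[f(z^\top(\theta-\theta^*)\mid z)\,zz^\top\big].$$
Hölder's inequality bounds its derivatives and its Hölder constant independently of $D$. It is uniformly positive definite near $\theta^*$, because
$$\mathbb E\big[\langle z,v\rangle^2\mathbf 1\{|z^\top(\theta-\theta^*)|>c\}\big]\le C\|\theta-\theta^*\|$$
for unit $v$. Thus Assumptions 1 and 2 below hold for some $K$.

### 3.2 Newsvendor Problem

With a linear ordering rule, the newsvendor cost is a multiple of the check loss. The shared coordinates can represent chain-wide effects of prices and promotions. The private coordinates can represent each store's remaining coefficients.

## 4 THEORETICAL ANALYSIS

Fix $s>0$, $a\in(0,1)$ and $K\ge10$. The analysis builds on the results in Appendix A. This section's proofs are in Appendix C.

**Assumption 1 (Concentration).** For every $\theta$ and $j$, $\|g(\theta,\xi)\|_{\psi_2}\le K$ under $\mathcal P_j$.

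**Assumption 2 (Regularity).** For every $j$, $\|\theta_j^*\|\le1$. On $B(\theta_j^*,1/K)$, the risk $F_j$ has $p+1$ derivatives, and
$$\nabla^2F_j\succeq I/K,\qquad \|\nabla^rF_j\|\le K\quad(2\le r\le p+1),$$
$$\|\nabla^{p+1}F_j(\theta)-\nabla^{p+1}F_j(\theta')\|\le K\|\theta-\theta'\|^{s+1-p}.$$

**Assumption 3 (Partial relatedness).** The vectors $\beta_1^*,\dots,\beta_m^*$ lie in a ball of radius $\delta$.

**Assumption 4 (Scaling).** $k+d\le n^{1-a}$ and $1\le m\le e^n$.

For $s=1$, the first two assumptions correspond to the concentration and regularity conditions of Lam et al., with a known bound on the minimizers. Their further condition on the variability of the subgradient is not needed. Nothing relates the private coordinates of different tasks.

**Theorem 1 (Fusion).** Under Assumptions 1–4, there is a constant $C_0$ such that
$$\max_{j\in[m]}\mathbb E\|\hat\beta-\beta_j^*\|^2\le C_0(\mathfrak r_m^2+\delta^2).$$

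To guard against large $\delta$, let $\check\beta_j$ be the same estimator applied to task $j$ alone. For $\eta\in(0,1/2)$, put
$$\lambda=\sqrt{C_0/\eta}\;\mathfrak r_1,\qquad \hat\beta_j=\Pi_{B(\check\beta_j,\lambda)}(\hat\beta).$$

**Theorem 2 (Adaptivity).** Under Assumptions 1–4, for each $j$, with probability at least $1-2\eta$,
$$\|\hat\beta_j-\beta_j^*\|\le C\eta^{-1/2}\big(\mathfrak r_m+\min\{\delta,\mathfrak r_1\}\big).$$

The procedure does not use $\delta$. If the shared coordinates are unknown, it can be applied to each coordinate in turn, treating the other $D-1$ as private. Each coordinate then gains according to its own heterogeneity.

Define the minimax risk
$$\mathcal R=\sup_\ell\ \inf_{\hat\beta_1,\dots,\hat\beta_m}\ \sup_{\mathcal P_1,\dots,\mathcal P_m}\ \max_j\mathbb E\|\hat\beta_j-\beta_j^*\|^2.$$
The outer supremum ranges over convex losses, and the inner one over distributions satisfying Assumptions 1–3. The estimators may use $\ell$ and $\delta$.

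**Theorem 3 (Minimax rate).** Under Assumption 4, for every $\delta\ge0$,
$$c\big(\mathfrak r_m^2+\min\{\delta^2,\mathfrak r_1^2\}\big)\le\mathcal R\le C\big(\mathfrak r_m^2+\min\{\delta^2,\mathfrak r_1^2\}\big).$$

In particular, if $\delta=0$ and $k\ge\log m$, the pooled rate $d/(mn)$ is attainable if and only if $m\lesssim dn^s/k^{s+1}$.

The lower bound uses a specially constructed loss. The next theorem shows that a standard loss has the same floor up to logarithms.

**Theorem 4 (Median regression).** Let $s>1/2$, $d=1$ and $\delta=0$, and let $K$ be large enough in terms of $s$. Consider well-specified linear median regression with private covariates $N(0,I_k)$ and an independent random sign as the shared covariate. Under Assumption 4, if $k\ge C\log(2m)$, then
$$\inf_{\hat\beta}\sup_{\mathcal P_1,\dots,\mathcal P_m}\mathbb E|\hat\beta-\beta_1^*|^2\ge c\left(\frac{k}{n\log(mn)}\right)^{s+1}.$$
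The supremum is over such models satisfying Assumptions 1–3.

## 5 DISCUSSIONS

The results determine how many coordinates can be left task-specific before data fusion loses the pooled rate, and what can be achieved beyond that point. The estimator is designed to establish this rate. Its constants are large, and it uses $s$, $a$ and $K$. Outlier tasks, which Lam et al. allow, are not treated here. The exact logarithmic factor for median regression with many private covariates is also not settled by Theorem 4.

## A RESULTS FOR GENERAL ORACLES

**Definition A.1 (Regularity).** A measurable vector-valued map $\phi$ on $\mathbb R^k$ is *regular at $x^*$* if $\sup\|\phi\|\le C$ and there are symmetric $r$-linear maps $\Gamma_r$, $r\in[p]$, of norm at most $C$, such that for all $e\in\mathbb R^k$,
$$\Big\|\phi(x^*+e)-\phi(x^*)-\sum_{r=1}^p\Gamma_r[e,\dots,e]\Big\|\le C\|e\|^{s+1},\tag{6}$$
$$\|\phi(x^*+e)-\phi(x^*)-\Gamma_1e\|\le C\min\{\|e\|,\|e\|^{1+\bar s}\}.\tag{7}$$

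For a random vector $X$, define the seminorm
$$w(X)=\sup\{\|RX\|_{L^2}:\ R\text{ is a matrix with }d\text{ rows and }\|R\|\le1\}.$$
It satisfies $w(X)\le\|X\|_{L^2}$, with equality for $X\in\mathbb R^d$. Also $w(R'X)\le\|R'\|w(X)$ for every fixed matrix $R'$.

**Lemma A.2 (Polarization).** Let $\phi$ be regular at $x^*$. Let $A_i=x^*+e_i$, $i\in[p]$, be i.i.d., with $\|e_1\|_{L^{2s+2}}\le\rho\le C$. Then
$$\mathcal J[\phi]=\phi(x^*)+\Gamma_1\bar e_{[p]}+U,$$
where
$$\|\mathbb EU\|\le C(\rho\|\mathbb Ee_1\|+\rho^{s+1}),\qquad w(U)\le C(\rho\,w(e_1)+\rho^{s+1}).$$

Put $Q=2^T(4p+4)$. An *oracle* for $\mathcal G:\mathbb R^k\to\mathbb R^k$ answers a query $x$ with a random vector $Y$, using fresh randomness each time. It has *noise level $h$* if $\|Y-\mathcal G(x)\|_{L^Q}\le h$ for every $x$.

**Proposition A.3 (Bias reduction).** Let $\mathcal G$ be regular at a zero $x^*$. Run recursion (3) from a fixed point $x_0$ with a fixed matrix $P$, where
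$$\|P\|\le C,\qquad \|I-P\Gamma_1\|+\|x_0-x^*\|^{\bar s}\le C\zeta,\qquad \zeta\le C.$$
Suppose the oracle has noise level $h$, and let $x^*+e$ be the estimate of depth $T$.

(a) $\|e\|_{L^{4p+4}}\le C(h+\zeta^T)$.

(b) If the oracle is unbiased and $h^{\bar s}\le C\zeta$, then $\|\mathbb Ee\|\le C(h^{s+1}+\zeta^T)$.

(c) If, in addition, its covariance is at most $CI/n$, then $w(e)\le C(\sqrt{d/n}+h^{s+1}+\zeta^T)$.

The next result says that a weighted sharpened query acts as an unbiased oracle with noise level $Ck/\sqrt{nL}$.

**Proposition A.4 (Sample enlargement).** Let $L\ge k$. Suppose the vectors used by a sharpened query have mean $z$ and $\psi_2$ norm at most $K$. Without the cap on $N$, the query satisfies
$$\mathbb E[Wf(Y)]=\int f(z+y)\kappa_\Omega(y)\,dy\tag{8}$$
for every bounded measurable $f$. Moreover,
$$1\le\mathbb EW^2\le e^{CL},\qquad \mathbb E\big[W^2\|Y-z\|^Q\big]\le e^{CL}n^{-Q/2}.\tag{9}$$

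## B PROOF OF RESULTS FOR GENERAL ORACLES

### B.1 Proof of Lemma A.2

Put $\Gamma_0=\phi(x^*)$. The polynomial $(t,e)\mapsto\sum_{r=0}^pt^{p-r}\Gamma_r[e,\dots,e]$ is homogeneous of degree $p$. The polarization identity at the points $(1,e_1),\dots,(1,e_p)$ gives
$$\sum_Ic_I\sum_{r=0}^p\Gamma_r[\bar e_I,\dots,\bar e_I]=\sum_{r=0}^p\binom pr^{-1}\sum_{i_1<\dots<i_r}\Gamma_r[e_{i_1},\dots,e_{i_r}].\tag{10}$$
Thus $U$ consists of the terms with $r\ge2$ and a remainder. By (6), the remainder has $L^2$ norm at most $C\rho^{s+1}$.

By independence, a term of order $r\ge2$ has mean $\Gamma_r[\mathbb Ee_1,\dots,\mathbb Ee_1]$, of norm at most $C\rho\|\mathbb Ee_1\|$. Given its last $r-1$ arguments, it is a linear function of the first, with operator norm at most $C\prod_{l\ge2}\|e_{i_l}\|$. Its seminorm is therefore at most $C\rho^{r-1}w(e_1)\le C\rho\,w(e_1)$. ∎

### B.2 Proof of Proposition A.3

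Let $e^t$ be the error at depth $t$, and put $\epsilon_t=\zeta^t\|x_0-x^*\|$. For $t\le T$, one has $\epsilon_t\le C$ and $\epsilon_t^{\bar s}\le C\zeta$. Recursion (3) reads
$$e^{t+1}=(I-P\Gamma_1)\bar e_{[p]}-PU-P\sum_Ic_I\big(Y_I-\mathcal G(\bar A_I)\big),\tag{11}$$
where $e_1,\dots,e_p$ are independent copies of $e^t$ and $U=\mathcal J[\mathcal G]-\Gamma_1\bar e_{[p]}$.

(a) Suppose inductively that $\|e^t\|_{L^{Q/2^t}}\le C(h+\epsilon_t)$. By (10), $U=\sum_Ic_I(\mathcal G(\bar A_I)-\Gamma_1\bar e_I)$. Hence (7) gives
$$\|U\|_{L^{Q/2^{t+1}}}\le C\min\{h+\epsilon_t,(h+\epsilon_t)^{1+\bar s}\}\le C(h+\epsilon_t^{1+\bar s})\le C(h+\epsilon_{t+1}).$$
The other two terms in (11) obey the same final bound. This completes the induction.

(b) Now $\rho=C(h+\epsilon_t)$ satisfies $\rho\le C\zeta$ and $\rho^{s+1}\le C(h^{s+1}+\epsilon_{t+1})$. The last term of (11) has mean zero, so Lemma A.2 gives
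$$\|\mathbb Ee^{t+1}\|\le C\big(\zeta\|\mathbb Ee^t\|+h^{s+1}+\epsilon_{t+1}\big).$$
By induction, $\|\mathbb Ee^t\|\le C(h^{s+1}+\epsilon_t)$.

(c) The last term of (11) has seminorm at most $C\sqrt{d/n}$. Therefore
$$w(e^{t+1})\le C\big(\zeta\,w(e^t)+\sqrt{d/n}+h^{s+1}+\epsilon_{t+1}\big),$$
and the same induction applies. ∎

### B.3 Proof of Proposition A.4

Write $\kappa_\Omega(y)=\int\Phi(\omega)e^{-\mathrm i\langle\omega,y\rangle}d\omega$, where $\Phi$ is a compactly supported product function. Then
$$\tilde\kappa(y)=\int\Phi(\omega)e^{-\mathrm i\langle\omega,y\rangle}E(\omega)\,d\omega,\qquad E(\omega)=\prod_{i=1}^N\Big(1+\frac{\mathrm i\langle\omega,X_i\rangle}{\nu}\Big).$$
Let $\Sigma=\mathbb EX_1X_1^\top$, so that $\Sigma\preceq\sigma^2I$ with $\sigma^2=2K^2$. The Poisson generating function gives
$$\mathbb EE(\omega)=e^{\mathrm i\langle\omega,z\rangle},\qquad \mathbb E\big[E(\omega)\overline{E(\omega')}\big]=e^{\mathrm i\langle\omega-\omega',z\rangle}e^{\omega^\top\Sigma\omega'/\nu}.$$
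The first identity shows that $\mathbb E\tilde\kappa(y)=\kappa_\Omega(y-z)$.

By the Schur product theorem, the kernel
$$e^{\sigma^2\langle\omega,\omega'\rangle/\nu}-e^{\omega^\top\Sigma\omega'/\nu}=e^{\omega^\top\Sigma\omega'/\nu}\big(e^{\omega^\top(\sigma^2I-\Sigma)\omega'/\nu}-1\big)$$
is positive semidefinite. Replacing $\Sigma$ by $\sigma^2I$ can therefore only increase the double integral for $\mathbb E\tilde\kappa(y)^2$. That integral then factorizes over coordinates. Expanding the exponentials, with $x=\Omega(y-z)$, gives
$$\mathbb E\tilde\kappa(y)^2\le\prod_{r=1}^k\bigg[\Omega^2\sum_{l\ge0}\frac{(\sigma^2L/k)^l}{l!}\,\kappa^{(l)}(x_r)^2\bigg].\tag{12}$$

The Fourier transform of $\kappa^{(l)}$ is supported in $[-1,1]$. Its derivatives of order at most $Q+1$ are bounded by $C(1+l)^{Q+1}$. Plancherel's theorem yields
$$\int\kappa^{(l)}(t)^2(1+t^2)^{Q+1}dt\le C(1+l)^{2Q+2}\le C2^l.\tag{13}$$

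Let $u=\bar X-z$, which is independent of $\tilde\kappa$. The standard norm bound for sub-Gaussian averages (Vershynin, 2018) is
$$\|u\|_{L^q}\le C\sqrt{(k+q)/\nu},\qquad q\ge1.\tag{14}$$
The arithmetic–geometric mean inequality and (14) with $q=2k$ give
$$\mathbb E\prod_r(1+\Omega^2u_r^2)\le\mathbb E(1+\Omega^2\|u\|^2/k)^k\le(1+CL/k)^k\le e^{CL}.$$
Also,
$$\frac1{\pi_{\bar X}(y)}\le\prod_r\frac{2\pi}{\Omega}(1+x_r^2)(1+\Omega^2u_r^2).$$
Combine these bounds with (12), (13) and $1+\|x\|^2\le\prod_r(1+x_r^2)$. Since $k\le L$,
$$\mathbb E\big[W^2(1+\Omega^2\|Y-z\|^2)^Q\big]=\mathbb E\int\frac{\tilde\kappa(y)^2(1+\|x\|^2)^Q}{\pi_{\bar X}(y)}\,dy\le e^{CL}\big(Ce^{2\sigma^2L/k}\big)^k\le e^{CL}.$$
As $\Omega\ge\sqrt\nu$, this proves the upper bounds in (9). It also justifies Fubini's theorem in $\mathbb E[Wf(Y)]=\int f\,\mathbb E\tilde\kappa$, which is (8). Taking $f=1$ gives $\mathbb EW=1$, and hence $\mathbb EW^2\ge1$. ∎

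## C PROOF OF SECTION 4

Assumption 4 gives $h_m\ge1/(2n)$. The upper bounds are therefore trivial for bounded $n$, and $n$ is taken large in their proofs. Define
$$\zeta_j=n^{-\gamma}+\|\tilde\theta_j-\theta_j^*\|^{\bar s}+\|\hat H_j-\nabla^2F_j(\theta_j^*)\|.$$
Always $\zeta_j\le C$. Lemma D.1 and the choice of $T$ give
$$\|\zeta_j\|_{L^q}\le C_qn^{-\gamma},\qquad \mathbb E\zeta_j^{2T}\le Cn^{-2s-2}\le Ch_m^{2s+2}.\tag{15}$$

### C.1 Proof of Theorem 1

Let $\mathcal E=\{\|\tilde\beta_1-\beta_1^*\|\le r_n\}$. The error is bounded, so by Lemma D.1 the complement of $\mathcal E$ contributes at most $Cn^{-2s-2}$. If $\delta>r_n/2$, then on $\mathcal E$ one has $\|\hat\beta-\beta_j^*\|\le2r_n+2\delta\le6\delta$.

Suppose $\delta\le r_n/2$. Condition on all the pilots from Step 1, and assume $\mathcal E$. Every iterate is within $3r_n$ of every $\beta_j^*$, so Lemma C.1 applies.

Let $\Delta_t$ be the conditional $L^2$ norm of $\beta^t-\beta_1^*$, and let $\bar\zeta=m^{-1}\sum_j\zeta_j$. The projection in (5) does not increase the distance to $\beta_1^*$. Each Schur complement satisfies $S_j\succeq I/(2K)$. Given the earlier rounds, the scores are independent across tasks. Hence
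$$\Delta_{t+1}\le C\bigg(\bar\zeta\Delta_t+\delta+h_m^{s+1}+\frac1m\sum_j\zeta_j^T+\frac1m\Big(\sum_jv_j\Big)^{1/2}\bigg).$$
Iterate $T$ times, using $\bar\zeta\le C$ and $\Delta_0\le1$. Jensen's inequality gives
$$\Delta_T^2\le C\bigg(\delta^2+h_m^{2s+2}+\frac1m\sum_j\zeta_j^{2T}+\frac1{m^2}\sum_jv_j\bigg).$$
Take expectations and use (15), Lemma C.1(iii) and $\|\beta_j^*-\beta_1^*\|\le2\delta$. ∎

### C.2 Proof of Theorem 2

By Theorem 1 and Markov's inequality, with probability at least $1-2\eta$,
$$\|\check\beta_j-\beta_j^*\|\le\lambda,\qquad\|\hat\beta-\beta_j^*\|\le\sqrt{C_0/\eta}\,(\mathfrak r_m+\delta).$$
On this event the ball $B(\check\beta_j,\lambda)$ contains $\beta_j^*$. Therefore $\|\hat\beta_j-\beta_j^*\|\le\min\{\|\hat\beta-\beta_j^*\|,2\lambda\}$. ∎

### C.3 Proof of Theorem 3

For the upper bound, use $\hat\beta$ if $\delta\le\mathfrak r_1$, and $\check\beta_j$ otherwise. The main part of the lower bound is $\mathcal R\ge ch_m^{2s+2}$.

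**The lattice.** The Conway–Thompson theorem (Milnor and Husemoller, 1973, Theorem II.9.5) provides an absolute $c_1>0$ with the following property. Every $\mathbb R^k$ contains a self-dual lattice whose nonzero vectors have length at least $c_1\sqrt k$.

Put $L_0=k+\log m$, $\sigma_0^2=1/(128n)$ and $h=c_2h_m$. Rescale that lattice by $8h/(c_1\sqrt k)$ to obtain $\Lambda$. Its minimum distance is at least $8h$. The dual lattice $\Lambda^*$ has minimum distance at least
$$\lambda_*=\frac{c_1^2k}{8h}=\frac{c_1^2}{8c_2}\sqrt{nL_0}.$$
Choose $c_2$ so small that $h\le1/4$ and $\pi^2\sigma_0^2\lambda_*^2\ge10L_0$. Let $\Lambda_\pm=\Lambda\pm2h\mathbf e_1$, where $\mathbf e_1$ denotes a first coordinate vector. Distinct points of $\Lambda_+\cup\Lambda_-$ are at least $4h$ apart.

**The loss.** Fix a smooth $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Let $\Psi(\theta)=\langle\beta,\mathbf e_1\rangle\chi(\|\theta\|^2)$. Each derivative of $\Psi$ has operator norm bounded independently of $D$. For $0\le b\le c_3h^{s+1}$, define
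$$\Xi(\theta)=bh\sum_{\iota=\pm1}\ \sum_{u\in\Lambda_\iota,\ \|u\|\le1/2}\iota\,\Psi\Big(\frac{\theta-(u,0)}h\Big).$$
The summands have disjoint supports inside $B(0,1)$. Hence $\|\nabla^r\Xi\|\le Cc_3h^{s+2-r}$ for $r\le p+2$. It follows that
$$\|\nabla^{p+1}\Xi(\theta)-\nabla^{p+1}\Xi(\theta')\|\le Cc_3h^{s-p}\min\{h,\|\theta-\theta'\|\}\le Cc_3\|\theta-\theta'\|^{s+1-p}.$$

Let $\mathsf H(\theta)$ equal $\|\theta\|^2/2$ on $B(0,3)$ and $3\|\theta\|-9/2$ outside. Set
$$\ell(\theta,\xi)=\mathsf H(\theta)-\Xi(\theta)-\langle\xi,\theta\rangle,\qquad\xi\sim N((u,0),I_D).$$
For small $c_3$, this loss is convex. Take $u\in\Lambda_\pm$ with $\|u\|\le1/2$. On $B((u,0),h/2)$, the function $\Xi$ equals $\pm b\langle\beta,\mathbf e_1\rangle$. The population minimizer is therefore exactly $(u,\pm b\mathbf e_1)$. The gradient is a standard Gaussian vector plus a mean of norm at most $5$. Assumptions 1 and 2 thus hold for small $c_3$.

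**The priors.** Let $\varphi_v$ be the $N(0,vI_k)$ density. Let $\mu_\pm$ be the distribution on $\Lambda_\pm$ proportional to $\varphi_{\sigma_0^2}$. Poisson summation gives, for all $x$ and all $v\ge\sigma_0^2/2$,
$$\Big|\det(\Lambda)\sum_{u\in\Lambda_\pm}\varphi_v(u-x)-1\Big|\le\epsilon_*:=\sum_{\omega\in\Lambda^*\setminus\{0\}}e^{-\pi^2\sigma_0^2\|\omega\|^2}.\tag{16}$$
By volume comparison, at most $(2i+3)^k\le e^{2ik}$ dual points have norm below $(i+1)\lambda_*$, for $i\ge1$. Hence
$$\epsilon_*\le\sum_{i\ge1}e^{-8iL_0}\le10^{-3}/m.$$

The sample mean of the first $k$ coordinates of $\xi$ is sufficient for $u$, and has law $N(u,I/n)$. With $v=\sigma_0^2/(1+n\sigma_0^2)\ge\sigma_0^2/2$,
$$\varphi_{\sigma_0^2}(u)\,\varphi_{1/n}(y-u)=\varphi_{\sigma_0^2+1/n}(y)\,\varphi_v(u-nvy).$$
Apply (16) to the sum of these terms and to the normalizing constant of $\mu_\pm$. Under either prior, the ratio of the marginal density to $\varphi_{\sigma_0^2+1/n}$ lies between $(1-\epsilon_*)/(1+\epsilon_*)$ and its reciprocal. The two laws of one task's data are therefore within $4\epsilon_*$ in total variation.

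Equation (16) with $v=2\sigma_0^2$ also gives $\mathbb E_{\mu_\pm}e^{\|u\|^2/(4\sigma_0^2)}\le2^{k/2+1}$. Consequently
$$\mu_\pm(\|u\|>1/2)\le2^{k/2+1}e^{-8n}\le10^{-2}/m.$$
Condition both priors on $\|u\|\le1/2$, and draw the $m$ private parameters independently. The two joint laws of the data are within $0.024$ in total variation. Under the first, every $\beta_j^*$ equals $b\mathbf e_1$. Under the second, every $\beta_j^*$ equals $-b\mathbf e_1$. Le Cam's two-point inequality with $b=c_3h^{s+1}$ gives $\mathcal R\ge ch_m^{2s+2}$.

**The remaining terms.** Use the construction for $m=1$, with $b=\min\{c_3h^{s+1},\delta\}$. Draw only the first task from the prior, and fix $u=2h\mathbf e_1$ for the others. All $\beta_j^*$ lie in $B(0,\delta)$, so $\mathcal R\ge c\min\{\delta^2,h_1^{2s+2}\}$.

Finally take $\Xi=0$ and $\xi\sim N((0,\beta_j^*),I_D)$. Estimating a $d$-dimensional Gaussian mean in $B(0,t)$ from $n'$ observations has minimax risk at least $c\min\{t^2,d/n'\}$, by Assouad's lemma. A common mean for all tasks gives $\mathcal R\ge cd/(mn)$. Varying only the first task gives $\mathcal R\ge c\min\{\delta^2,d/n\}$. The maximum of the four lower bounds has the claimed order. ∎

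### C.4 Proof of Theorem 4

Since $n\ge k\ge C\log2$, one may take $n$ large.

**The model.** Choose a smooth $\chi\ge0$, supported in $[1,2]$, with integral $1/2$. Put
$$\psi(t)=\int\sin(\omega t)\chi(\omega)\,d\omega,\qquad h^2=\frac{k}{80\,n\log(mn)},\qquad\varrho(t)=h^s\psi(t/h).$$
The function $\psi$ is odd and Schwartz. It satisfies $|\psi|\le1/2$ and $\int_0^\infty\psi=\int\chi(\omega)\omega^{-1}d\omega>0$.

Let $X\sim N(0,I_k)$, let $V$ be an independent random sign, and let $\varphi$ be the standard normal density. For $\iota\in\{-1,0,1\}$, set $y=X^\top u+\varepsilon$, where $\varepsilon$ has conditional density
$$\varphi(t)\big(1+\iota V\varrho(t)\big).$$
This density lies between $\varphi/2$ and $3\varphi/2$. Since $\int_0^\infty\varphi\varrho\asymp h^{s+1}$, its median for $\iota V=1$ is some $b\asymp h^{s+1}$. By reflection, the conditional median of $y$ is exactly $X^\top u+\iota bV$.

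The bounds $\|(\varphi\varrho)^{(r)}\|_\infty\le Ch^{s-r}$ for $r\le p$ give a bounded $s$-Hölder norm. By Section 3.1, Assumptions 1 and 2 hold whenever $\|u\|\le1/2$.

**The design.** Give $u$ the prior $N(0,I_k/n)$. Let $\mathbf X$ be one task's $n\times k$ design, and put $l_0=k/(64\log n)$. For a standard Gaussian matrix with side lengths $N_1\ge N_2$, each of the bounds
$$\sigma_{\max}\le\sqrt{N_1}+\sqrt{N_2}+t,\qquad\sigma_{\min}\ge\sqrt{N_1}-\sqrt{N_2}-t$$
fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take a union bound over the at most $e^{k/64}$ row sets of size $\lfloor l_0\rfloor$. Except with probability $e^{-n/2}+e^{-k/64}$,
$$\|\mathbf X\|\le3\sqrt n,\qquad\mathbf X_J\mathbf X_J^\top\succeq(k/4)I\quad\text{for all }1\le|J|\le l_0.$$
Fix such a design.

**The likelihood ratio.** The ratio of the mixture with $\iota=\pm1$ to the mixture with $\iota=0$ is
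$$\sum_{J\subseteq[n]}\iota^{|J|}\Big(\prod_{i\in J}V_i\Big)q_J,\qquad q_J=\mathbb E_0\Big[\prod_{i\in J}\varrho(\varepsilon_i)\,\Big|\,\mathbf X,\mathbf y\Big].$$
Under $\iota=0$, the signs are independent of $(\mathbf X,\mathbf y,u)$. The chi-square divergence is therefore $\sum_{J\ne\emptyset}\mathbb E_0q_J^2$.

Under $\iota=0$, the posterior of $u$ is Gaussian with covariance $(nI+\mathbf X^\top\mathbf X)^{-1}\succeq I/(10n)$. For $|J|\le l_0$, the posterior covariance of $\varepsilon_J$ is thus at least $kI/(40n)$. The function $\varrho$ is the Fourier transform of a measure of total variation at most $1$, supported on frequencies of size at least $1/h$. The Gaussian characteristic function then gives
$$|q_J|\le\exp\Big(-\frac{|J|k}{80nh^2}\Big)=(mn)^{-|J|}.$$
These sets contribute at most $\sum_{l\ge1}n^l(mn)^{-2l}\le2/(m^2n)$.

For larger sets, Jensen's inequality gives $\mathbb E_0q_J^2\le(\int\varphi\varrho^2)^{|J|}\le(Ch^{2s+1})^{|J|}$. Since $nh^2\le l_0$, $h\le n^{-a/2}$ and $s>1/2$, these sets contribute at most
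$$\sum_{l>l_0}\Big(\frac{Cnh^{2s+1}}l\Big)^l\le\sum_{l>l_0}(Ch^{2s-1})^l\le\sum_{l>l_0}n^{-cl}\le2e^{-ck}.$$

Including the exceptional designs, each alternative is within $(m\sqrt n)^{-1}+Ce^{-ck}$ of the null in total variation. Conditioning the prior on $\|u\|\le1/2$ adds at most $e^{-cn}$. When $k\ge C\log(2m)$, the two alternatives for $m$ independent tasks are therefore within $1/2$ of each other. Their shared coefficients are $\pm b$, so Le Cam's inequality gives risk at least $cb^2$. ∎

### C.5 Supporting Lemma for Section 4

**Lemma C.1 (Scores).** For a sufficiently small constant $c_*$, the following holds conditionally on the pilots. If $\|\beta-\beta_j^*\|\le3r_n$, there is a vector $G_j(\beta)$ such that

(i) $\|G_j(\beta)-S_j(\beta-\beta_j^*)\|\le C\zeta_j\|\beta-\beta_j^*\|$;

(ii) $\|\mathbb E\hat G_j(\beta)-G_j(\beta)\|\le C(h_m^{s+1}+\zeta_j^T)$;

(iii) $\mathbb E\|\hat G_j(\beta)-G_j(\beta)\|^2\le v_j$.

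Here $v_j$ is a function of the pilots that does not depend on $\beta$, and its expectation is at most $Cm\,\mathfrak r_m^2$.

*Proof.* Drop the index $j$.

**The profile gradient.** Smoothness gives $F(\alpha^*,\beta)-F(\theta^*)\le K\|\beta-\beta^*\|^2/2$. By the growth bound (19), $F(\cdot,\beta)$ has a minimizer $x^*$, and $\theta^\circ=(x^*,\beta)$ satisfies
$$\|\theta^\circ-\theta^*\|\le K\|\beta-\beta^*\|\le1/(2K).$$
Define $G=\nabla_\beta F(\theta^\circ)$. The Hessian is $\bar s$-Hölder and $r_n^{\bar s}=n^{-\gamma}$. Hence $\|\nabla^2F-\hat H\|\le C\zeta$ on the segment from $\theta^*$ to $\theta^\circ$, and
$$\|(0,G)-\hat H(\theta^\circ-\theta^*)\|\le C\zeta\|\beta-\beta^*\|.$$
Multiply by $(-B,\ I)$ and use $(-B,\ I)\hat H=(0,\ S)$. This proves (i).

Put $\mathcal G(x)=\mathbb Eg_\alpha((x,\beta),\xi)$ and $\phi=\mathbb E\hat\phi$. Both maps are regular at $x^*$. For $\|e\|\le1/(2K)$, bounds (6) and (7) follow from Taylor's theorem. For larger $e$, they follow from $\|\mathbb Eg\|\le K$ and $p<s+1$. Moreover,
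$$\mathcal G(x^*)=0,\qquad\phi(x^*)=G,\qquad\|\nabla\phi(x^*)\|\le C\zeta,$$
and $P$ and $x_0=\tilde\alpha$ satisfy the hypotheses of Proposition A.3.

**The case $L<k$.** A plain query is unbiased, with covariance at most $CI/n$. By (14), it has noise level $h=C\sqrt{k/n}$. Here $h\le Ch_m$ and $h^{\bar s}\le C\zeta$. The last batch adds a centered error of $L^2$ norm at most $C\sqrt{d/n}$. Proposition A.3 and Lemma A.2 give (ii), and give (iii) with
$$v=C\big(d/n+h_m^{2s+2}+\zeta^{2T}\big).$$
Its expectation is bounded by (15).

**The case $L\ge k$: bias.** First ignore the cap on the Poisson variables, by extending each data supply to an infinite i.i.d. sequence. Apply (8) to the queries one at a time, from last to first. This shows that $\mathbb E\mathbf W=1$. It also shows that $\mathbb E[\mathbf W\mathcal J[\phi]]$ equals the mean of $\mathcal J[\phi]$ under the oracle that returns $\mathcal G(x)+Z$, with $Z\sim\kappa_\Omega$. Since $A_0$ and the last batch are independent of the sharpened queries, this is also the mean of (4).

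That oracle is unbiased, with noise level $h=C\sqrt k/\Omega\le Ch_m$. Proposition A.3(a,b) and Lemma A.2 give (ii).

The number of queries is bounded, so (9) gives $\mathbb E\mathbf W^2\le e^{CL}$. A cap is exceeded with probability at most $Ce^{-\nu/3}$. Since $\phi$ is bounded, restoring the caps changes the mean by at most $Ce^{CL-\nu/6}$. For small $c_*$, this is at most $Ce^{-cn}\le Ch_m^{s+1}$.

**The case $L\ge k$: variance.** Let $A$ be independent of the last batch, with $\|A-x^*\|_{L^4}\le\rho$. Bound (7) controls the mean of $\hat\phi(A)-\hat\phi(x^*)$ given $A$. Lemma D.2, applied to the $d$ rows of $(-B,\ I)$, controls its variance. Together they give
$$\|\hat\phi(A)-\hat\phi(x^*)\|_{L^2}\le C\Upsilon(\rho),\qquad\Upsilon(\rho)=\zeta\rho+\rho^{1+\bar s}+\sqrt{d/n}\,\rho^{1/3}.\tag{17}$$

Consider the tilted oracle whose reply at $x$ has law $\mathbb E_x[W^2;Y\in\cdot\,]/\mathbb E_xW^2$, with uncapped weights. By (9), it has noise level $e^{CL}n^{-1/2}$. Conditioning query by query gives
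$$\mathbb E[\mathbf W^2f]\le e^{CL}\,\mathbb E_{\mathrm{tilted}}f\tag{18}$$
for every nonnegative function $f$ of the replies, $A_0$ and the last batch. The caps only decrease the left side.

Because $k\le L$, the plain oracle also has noise level $e^{CL}n^{-1/2}$. By Proposition A.3(a), bound (17) applies to $A_0$ and to every tilted $\bar A_I$, with $\rho=e^{CL}n^{-1/2}+C\zeta^T$. Use (18), $\sum_Ic_I=1$ and $\|\hat\phi(x^*)-G\|_{L^2}\le C\sqrt{d/n}$. Part (iii) then holds with
$$v=Cd/n+e^{CL}\Upsilon(\rho)^2.$$
Since $\gamma T\ge1$ and $\gamma\le\min\{\bar s/2,1/6\}$, equation (15) gives
$$\mathbb Ev\le C\frac dn\big(1+e^{C_1L}n^{-2\gamma}\big),$$
where $C_1$ does not depend on $c_*$.

Choose $c_*$ so that $\vartheta=C_1c_*\le\gamma/(2s+2)$, and note that $e^{C_1L}=m^\vartheta$. If $m^\vartheta\le n^{2\gamma}$, then $\mathbb Ev\le Cd/n$. Otherwise $\sqrt m>n^{2s+2}$, and
$$\mathbb Ev\le C\sqrt m\le Cmn^{-2s-2}\le Cmh_m^{2s+2}.$$
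In both cases $\mathbb Ev\le Cm\,\mathfrak r_m^2$. ∎

## D TECHNICAL LEMMAS

The task index is omitted. Note that $\mathbb Eg(\theta,\xi)\in\partial F(\theta)$. Assumption 2 and convexity along rays give
$$F(\theta)-F(\theta^*)\ge\frac1{2K}\|\theta-\theta^*\|\min\{\|\theta-\theta^*\|,1/K\}.\tag{19}$$

**Lemma D.1.** For every $q\ge1$, with probability at least $1-C_qn^{-q}$,
$$\|\tilde\theta-\theta^*\|\le r_n,\qquad\|\hat H-\nabla^2F(\theta^*)\|\le Cn^{-\gamma}.$$

*Proof.* Let $\theta_i$ and $g_i$ be the iterates and subgradients in Step 1. Telescoping the squared distances to $\theta^*$ gives
$$\sum_{i\le\nu}\langle g_i,\theta_i-\theta^*\rangle\le2\sqrt{D\nu}+\frac1{2\sqrt{D\nu}}\sum_{i\le\nu}\|g_i\|^2.$$
The right side has $L^q$ norm at most $C_q\sqrt{D\nu}$. Replacing each $g_i$ on the left by its conditional mean changes the sum by a martingale. By Burkholder's inequality, that martingale has $L^q$ norm at most $C_q\sqrt\nu$. Convexity gives $\|F(\tilde\theta)-F(\theta^*)\|_{L^q}\le C_q\sqrt{D/n}$. By (19), $\|\tilde\theta-\theta^*\|_{L^q}\le C_qn^{-a/4}$ for every $q$. Markov's inequality proves the first claim.

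Condition on a pilot satisfying that claim. For a unit vector $v$, put $t=\langle v,Z\rangle$ and $Z'=Z-2tv$. Reflection symmetry gives
$$v^\top M(\xi)v=\frac1{2\tau}\mathbb E_Z\big[t\,\langle v,g(\tilde\theta+\tau Z,\xi)-g(\tilde\theta+\tau Z',\xi)\rangle\big].$$
Monotonicity of subgradients shows that $M\succeq0$.

If $\tau\|Z\|\le r_n$, the expectation over $\xi$ of the inner product is $2\tau t\,[v^\top\nabla^2F(\theta^*)v+O(r_n^{\bar s})]$. The complementary event has probability at most $C_qn^{-q}$ for every $q$. Since $\|\mathbb Eg\|\le K$ and $\tau^{-1}\le n$, it follows that
$$\|\mathbb EM-\nabla^2F(\theta^*)\|\le Cn^{-\gamma}.$$

Cauchy–Schwarz gives $\|M\|\le\tau^{-1}(\mathbb E_Z\|g\|^2)^{1/2}$. Hence $\|M\|_{L^q}\le C_qn^{1-3a/4}$ for every $q$. Put $R=n^{1-a/2}$ and $M'=M\mathbf 1\{\|M\|\le R\}$. This truncation changes the mean by at most $C_qn^{-q}$. It changes the batch average with probability at most $C_qn^{-q}$.

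Now $\|M'-\mathbb EM'\|\le R$, and positivity gives $\mathbb EM'^2\preceq R\,\mathbb EM\preceq CR\,I$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) yields
$$\mathbb P\bigg(\Big\|\frac1\nu\sum_i(M_i'-\mathbb EM')\Big\|>r_n\bigg)\le2D\exp\Big(-\frac{\nu r_n^2/2}{CR+Rr_n/3}\Big)\le2De^{-cn^{a/4}}.$$
Since $r_n\le n^{-\gamma}$, the batch average has the required accuracy. For large $n$ it is then not replaced by $I$. ∎

The last lemma is a convexity argument in the spirit of Niemiro (1992). It takes the place of a variability assumption.

**Lemma D.2.** If $\theta\in B(\theta^*,1/(2K))$, then for every $\theta'$ and every unit vector $u$,
$$\mathbb E\langle u,g(\theta',\xi)-g(\theta,\xi)\rangle^2\le C\|\theta'-\theta\|^{2/3}.$$

*Proof.* Let $t=\|\theta'-\theta\|$, and let $X$ denote the inner product. Assumption 1 covers $t>1/(4K)$, so suppose $0<t\le1/(4K)$. The function
$$\mathsf B(y)=\ell(y,\xi)-\ell(\theta,\xi)-\langle g(\theta,\xi),y-\theta\rangle$$
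is nonnegative and convex. It has the subgradient $g(\theta',\xi)-g(\theta,\xi)$ at $\theta'$. Therefore
$$t|X|\le\mathsf B(\theta'+tu)+\mathsf B(\theta'-tu).$$
By Assumption 2, each term on the right has mean at most $2Kt^2$. Thus $\mathbb E|X|\le4Kt$. Hölder's inequality and Assumption 1 give $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}\le Ct^{2/3}$. ∎

## References

Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

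Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Rev. Econ. Stud.* 82.

Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Ann. Statist.* 51.

Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II. *J. Amer. Statist. Assoc.* 67.

Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. *J. Econometrics* 218.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

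Lam, H., Wang, K., Wu, Y. and Zhang, Y. (2022). Adaptive data fusion for multi-task non-smooth optimization. arXiv:2210.12334.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.

Milnor, J. and Husemoller, D. (1973). *Symmetric Bilinear Forms*. Springer.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Mathematics* 1738. Springer.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* 20.

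Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

Tian, Y., Li, M. and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
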